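\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath,bm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks[4]

\begin{document}
\title{Order-Optimal Mean-Variance Trade-Off of Inter-delivery Times for Heterogeneous Clients with Delivery Probabilities Bounded Away from 0 and 1}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control loop that is closed over a wireless link needs its samples to arrive often and at even intervals. When many loops share an access point and transmissions can fail, these two demands compete.

We study $N$ clients sharing $K$ channels, where an attempt for client $i$ succeeds with probability $p_i$. Singh, Guo and Kumar derived an index policy for this model after replacing the variance of the inter-delivery times by the time since the last delivery. They proved it optimal for the modified objective when the clients are identical. We treat the variance itself, for heterogeneous clients.

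Suppose that all $p_i$ lie in $[\delta,1-\delta]$. For every feasible vector of throughputs we characterize the achievable vectors of variances, up to a factor that depends only on $\delta$. Given the means and variances of any policy, a randomized two-level index policy gives each client exactly the same throughput and at most that factor times the variance. This holds for all $N$ and $K$ and at every load, including full load. If no client needs more than half of a channel, the best possible worst-client variance is of order $1+1/(\epsilon^2+\sum_i\rho_i^2)$, where $\rho_i$ is the load of client $i$ and $\epsilon$ is the unused capacity.

For arbitrary $p_i\in(0,1)$ and nonnegative trade-off parameters, we also find the exact supremum of the original weighted mean-variance reward, and index policies that approach it.
\end{abstract}

\section{Introduction}
Two sensors with the same throughput can be served very differently, one at even intervals and the other in bursts. The variance of the inter-delivery times tells them apart. For an access point serving $N$ clients over $K$ unreliable channels, Singh, Guo and Kumar~\cite{SGK} proposed to trace the Pareto frontier between throughput and regularity through the reward
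\begin{align}\label{reward}
\sum_{i=1}^N R_i\left(\frac{\theta_i}{d_i}-\var(D_i)\right).
\end{align}
Here $d_i$ and $\var(D_i)$ are the mean and variance of the inter-delivery times of client $i$, and $R_i>0$, $\theta_i\ge0$ are design parameters.

To obtain a Markov decision process, they charged the time since the last delivery in place of the variance. Their main result is that the resulting restless bandit is indexable, with Whittle indices~\cite{Whittle} in closed form, and that the index policy is optimal for the modified reward when the clients are identical. The substitution changes the problem considerably. The time since the last delivery measures the second moment $d_i^2+\var(D_i)$. A constant-factor guarantee for it allows a variance of order $d_i^2$, whereas we will see that a variance of order one is often possible.

We make two contributions, both for heterogeneous clients and for the variance itself. First, for all $p_i\in(0,1)$ we compute the supremum of~\eqref{reward} and give index policies that approach it (Theorem~\ref{t:reward}). The solution concentrates the throughput on $K$ clients, so the frontier has to be explored by prescribing the throughputs.

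Our second and main contribution determines this frontier up to a constant factor in the variances, when all $p_i\in[\delta,1-\delta]$. We give one inequality for each set of clients. These inequalities are sufficient (Theorem~\ref{t:suff}) and necessary (Theorem~\ref{t:nec}), up to constants depending only on $\delta$. Hence a single family of policies matches every policy, client by client, with no loss of throughput and a constant-factor loss in variance (Theorem~\ref{t:main}). These policies choose groups of clients at random and use an index within each group. Their index uses more of the history than the time since the last delivery.

\section{Related Works}
Service regularity was studied in~\cite{LEL,LLE}, where a max-weight rule is shown to be within a factor of a lower bound on a second-moment measure. The factor is two in certain symmetric networks. The cost used in~\cite{SGK} is essentially the age of information. For this cost,~\cite{Kadota} gives performance ratios for randomized, max-weight and Whittle policies, and~\cite{KSM} adds throughput constraints. Asymptotic optimality of the Whittle policy is proved in~\cite{Maatouk} under a recurrence assumption and in~\cite{Kriouile} for certain two-class networks. Reference~\cite{NinoMora} extends indexability to general age costs with random arrivals. These results concern second moments or age costs, and do not identify the order of the optimal variance.

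The closest work in spirit is the second-order capacity region of~\cite{Guo}, developed for multichannel systems in~\cite{WangHou}. It describes throughputs together with the central-limit variance of the cumulative number of deliveries. That variance does not see bounded displacements of the deliveries, and it is linked to inter-delivery times through a Brownian approximation. We know of no earlier characterization of the achievable inter-delivery variances, even up to constants.

Several of our ingredients are borrowed. Our index combines delivery debt~\cite{HBK} with virtual clocks~\cite{Zhang}, and channels are assigned by systematic sampling~\cite{Madow}. The way we split noise by time scale and share it among clients is modeled on $K$-divisibility in interpolation theory~\cite{BK}. Describing a performance region by one inequality per subset goes back to~\cite{CM}, and the form of our inequalities recalls Kingman's relation between backlog, spare capacity and variability~\cite{Kingman}.

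\section{System Model}
Slot $t=0,1,\ldots$ is the interval $[t,t+1)$. In each slot the scheduler serves at most $K\le N$ distinct clients, each of which always has a packet. An attempt for client $i$ succeeds with probability $p_i\in(0,1)$, independently of all other attempts. A success in slot $t$ is a delivery at time $t+1$. Equivalently, the $m$-th packet of client $i$ needs $\xi_{i,m}$ attempts, where the $\xi_{i,m}$ are independent and geometric with mean $1/p_i$. Policies may be randomized and may use the whole past.

Let $t_{i,m}$ be the time of the $m$-th delivery of client $i$, with $t_{i,0}=0$, and let $D_{i,m}=t_{i,m}-t_{i,m-1}$. For real $t$, let $n_i(t)$ be the number of deliveries by time $t$, and let $s_i(t)=t-t_{i,n_i(t)}$. We consider all policies under which $t_{i,n}/n$ converges almost surely to a finite constant $d_i$ for each $i$, and we put
\begin{align*}
\var(D_i)=\limsup_{n\to\infty}\frac1n\sum_{m=1}^n\E(D_{i,m}-d_i)^2 .
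\end{align*}
Such a policy \emph{achieves} $(\bm d,\bm\sigma)$ if $\var(D_i)\le\sigma_i^2$ for all $i$.

By the strong law, client $i$ is then served in a fraction $\rho_i=1/(p_id_i)$ of the slots. We call $\rho_i$ its \emph{load} and write $\rho(S)=\sum_{i\in S}\rho_i$. Necessarily
\begin{align*}
\rho_i\le1\ \text{ for all } i,\qquad \epsilon:=K-\sum_{i=1}^N\rho_i\ge0 ,
\end{align*}
and we call $\bm d$ \emph{feasible} when this holds. In~\cite{SGK} exactly $K$ clients are served in every slot, so that $\epsilon=0$. Our policies never leave a channel idle when $\epsilon=0$, and so our results cover that model too.

\section{Optimal Value of the Reward}
\begin{lemma}\label{l:floor}
Under every policy, $\var(D_i)\ge(1-p_i)/p_i^2$.
\end{lemma}
\begin{IEEEproof}
Condition on the policy's own randomness and on all the attempt counts other than $\xi=\xi_{i,m}$. Then $D_{i,m}=g(\xi)$, where $g(k)$ is the time from $t_{i,m-1}$ to the end of the $k$-th attempt if the first $k-1$ fail. Clearly $g(k+1)\ge g(k)+1$. With $\xi'$ an independent copy of $\xi$, the conditional variance of $D_{i,m}$ is
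$\frac12\E(g(\xi)-g(\xi'))^2\ge\frac12\E(\xi-\xi')^2=(1-p_i)/p_i^2$.
\end{IEEEproof}

\begin{theorem}\label{t:reward}
Let $p_i\in(0,1)$, $R_i>0$, $\theta_i\ge0$, and label the clients so that $R_i\theta_ip_i$ is nonincreasing. The supremum of~\eqref{reward} is
\begin{align}\label{value}
\sum_{i=1}^K R_i\theta_ip_i-\sum_{i=1}^N R_i\frac{1-p_i}{p_i^2}.
\end{align}
It is approached, as the integer $T\to\infty$, by serving the $K$ clients with the largest values of $W_i(s_i(t))$, where
\begin{align*}
W_i(s)=\begin{cases}N+1,& i<K,\\ 1,& i=K,\\ i\cdot\mathbf 1\{s\ge T^{i-K}\},& i>K.\end{cases}
\end{align*}
\end{theorem}
\begin{IEEEproof}
The upper bound follows from Lemma~\ref{l:floor}, the identity $1/d_i=p_i\rho_i$, and feasibility.

Now take $T\ge N$. In this proof $O(\cdot)$ hides constants that do not depend on $T$. Clients $i<K$ are always served, and the others share the last channel. Put $T_K=0$ and $T_i=T^{i-K}$ for $i>K$, and call client $i\ge K$ awake when $s_i\ge T_i$. The last channel serves the awake client with the largest label. From any state, $T_N$ failures followed by $N-K+1$ successes on this channel lead to one fixed value of $(s_K,\ldots,s_N)$. This chain therefore satisfies Doeblin's condition, and the delivery rates converge almost surely to positive constants.

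For $i\ge K$ write $D_{i,m}=T_i+\xi_{i,m}+Z_{i,m}$, where $Z_{i,m}$ counts the slots in which $i$ is awake but not served. Note that $Z_{N,m}=0$. Any $N$ consecutive successes on the last channel deliver every client that was awake at their start. So $Z_{i,m}$ has geometric tails uniformly in $T$, and $\E Z_{i,m}^4=O(1)$.

Moreover, $Z_{i,m}>0$ only if a client with a larger label has a delivery in $(t_{i,m-1},t_{i,m})$. There are at most $Nt_{i,n}/T_{i+1}$ such deliveries by time $t_{i,n}$, and $\E t_{i,n}\le n(T_i+O(1))$. Thus $\frac1n\sum_{m\le n}\Prob(Z_{i,m}>0)=O(1/T)$, and Cauchy--Schwarz gives $\frac1n\sum_{m\le n}\E Z_{i,m}^2=O(T^{-1/2})$.

By Fatou's lemma $d_i=T_i+1/p_i+O(T^{-1/4})$. Hence $\var(D_i)\to(1-p_i)/p_i^2$ for all $i$, while $1/d_i\to p_i$ for $i\le K$.
\end{IEEEproof}

For comparison, take $K=1$ and identical clients. The index policy of~\cite{SGK} then serves the clients in turn until each succeeds, and its reward~\eqref{reward} is $R\theta p-RN^2(1-p)/p^2$. The value~\eqref{value} has $N$ in place of $N^2$.

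\section{Mean-Variance Region Formulation}
The policies of Theorem~\ref{t:reward} give $N-K$ clients almost no throughput, whatever the $\theta_i$. We therefore prescribe a feasible $\bm d$ and ask which $\bm\sigma$ can be achieved with it. From now on,
\begin{align}\label{delta}
\delta\le p_i\le1-\delta\quad\text{for all } i,
\end{align}
for some $\delta>0$. Define the \emph{buffer} and the \emph{slack} of a set $S$ of clients by
\begin{align*}
B(S)&=\sum_{i\in S}\rho_i\sigma_i,\\
\Gamma(S)&=\epsilon+\sum_{i\notin S}\rho_i(1-\rho_i)+\sum_{i\in S}\rho_i\frac{\sigma_i}{d_i}.
\end{align*}
We say that $(\bm d,\bm\sigma)$ satisfies the \emph{buffer-slack condition} with constant $a\in(0,1]$ if $\sigma_i\ge a$ for all $i$ and
\begin{align}\label{BS}
\bigl(1+B(S)\bigr)\,\Gamma(S)\ge a\,\rho(S)\quad\text{for every set } S.
\end{align}

The intuition is as follows. The clients in $S$ can run ahead of schedule, or behind it, by about $B(S)$ attempts. They can shed a discrepancy at rate about $\Gamma(S)$ by using idle capacity, by trading slots with other clients, or by stretching each period by one standard deviation. In $\tau$ slots, failures create a discrepancy of about $\sqrt{\rho(S)\tau}$. The quantity $B(S)+\Gamma(S)\tau$ covers this for all $\tau$ when $B(S)\Gamma(S)$ is at least of order $\rho(S)$.

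Below, $c$ and $C$ denote positive constants that depend only on $\delta$ and $a$, and may change from line to line.

\section{Lateness Index}\label{s:policy}
Fix a feasible $\bm d$ and a $\bm\sigma$ satisfying the buffer-slack condition. We now construct the \emph{lateness index policy} for $(\bm d,\bm\sigma)$.

\emph{Light and free clients.} A client is \emph{light} if $\rho_i\le1/2$ and \emph{heavy} otherwise. Let $\cL$ be the set of light clients and $\kappa=\rho(\cL)$. Add $\lceil2\epsilon\rceil$ fictitious clients whose loads are equal and sum to $\epsilon$. Serving one of them means leaving a channel idle. The total load is now $K$. Heavy and fictitious clients are called \emph{free}. We assume $\kappa\ge1/16$ until the last paragraph of this section.

For a light client put $\tilde\sigma_i=\min(\sigma_i,d_i)\ge a$ and $\eta_i=\tilde\sigma_i/d_i$. For a free client put $\eta_i=1-\rho_i$. Let $\bar\gamma=\sum_i\rho_i\eta_i$, summed over both families. Choose a family, light or free, that contributes at least $\bar\gamma/2$, and call it \emph{elastic}. Set
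\begin{align*}
\gamma_j=2^{-j}/32,\qquad u_j=\kappa/\gamma_j .
\end{align*}
Let $J\ge0$ be the least index with $\gamma_J\le\bar\gamma/2$, and write $\gamma=\gamma_J$, $u=u_J$. Let $e_i$ be a common multiple of $\eta_i$ on the elastic family and zero on the other family, scaled so that
\begin{align}\label{elastic}
0\le e_i\le\eta_i\le1,\qquad\sum_i\rho_ie_i=\gamma .
\end{align}
For $S\subseteq\cL$ write $\tilde B(S)=\sum_{i\in S}\rho_i\tilde\sigma_i$.

\begin{lemma}\label{l:norm}
For every $S\subseteq\cL$,
$$\bigl(1+\tilde B(S)\bigr)\bigl(\gamma+\rho(\cL\setminus S)\bigr)\ge c\kappa .$$
\end{lemma}
\begin{IEEEproof}
If $J=0$, this follows from $\gamma=1/32$ and $\tilde B(S)\ge a\rho(S)$. Otherwise $\gamma\ge\bar\gamma/4$. Let $S'=\{i\in S:\sigma_i\le d_i\}$. Since $\eta_i=1$ on $S\setminus S'$, and $\eta_i\ge1/2$ for fictitious clients, both $\Gamma(S')$ and $\kappa-\rho(S')$ are at most $2\bar\gamma+\rho(\cL\setminus S)$. Also $B(S')\le\tilde B(S)$. By~\eqref{BS} for $S'$, the product $(1+\tilde B(S))(2\bar\gamma+\rho(\cL\setminus S))$ is at least $\max\{a\rho(S'),\kappa-\rho(S')\}\ge a\kappa/2$.
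\end{IEEEproof}

\emph{Lanes.} We split the light clients into \emph{lanes}, each of which will use at most one channel at a time. List the light clients by increasing $\tilde\sigma_i$. Let $x_\ell$ be the load that is still unassigned when lane $\ell$ is opened, so that $x_1=\kappa$. If $x_\ell>\gamma$, lane $\ell$ takes clients from the list until its load is at least $\min(x_\ell,1)/8$. We stop with $L$ lanes when $x_{L+1}\le\gamma$, and add the leftover clients to lane~1.

Let $r_\ell$ be the load of lane $\ell$. Then $r_\ell\le\frac18+\frac12+\frac1{32}<\frac34$. Let $\hat\sigma_\ell$ be the smallest $\tilde\sigma_i$ in the lane, and let $b_\ell=r_\ell\hat\sigma_\ell$. For $0\le j\le J$ put $P_j=\{\ell\le L:x_\ell>\gamma_j\}$. These sets are increasing initial segments of the lanes. Each contains lane~1, and $P_J$ contains every lane.

\begin{lemma}\label{l:lanes}
\begin{enumerate}
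\item We have $r_\ell\ge\gamma_j/8$ for $\ell\in P_j$, $\sum_{\ell\notin P_j}r_\ell\le\gamma_j$, and $|P_j|\le Cu_j$.
\item For every lane, $b_\ell\ge c$.
\item There are shares $\alpha_{\ell j}\ge0$, $0\le j\le J$, with $\sum_\ell\alpha_{\ell j}=1$ and $\sum_j\alpha_{\ell j}u_j\le Cb_\ell$, such that $\alpha_{\ell0}=r_\ell/\kappa$, and $\alpha_{\ell j}=0$ when $j\ge1$ and $\ell\notin P_j$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The first two claims of 1) hold by construction. Each lane lowers $x_\ell$ by at least $1/8$ or multiplies it by at most $7/8$. Hence $|P_j|\le8\kappa+C(j+1)\le Cu_j$.

For 2), apply Lemma~\ref{l:norm} to the clients listed before lane $\ell$. This gives $(1+\kappa\hat\sigma_\ell)\,2x_\ell\ge c\kappa$. Since $\kappa\hat\sigma_\ell\ge a/16$, we get $x_\ell\hat\sigma_\ell\ge c$. Together with $\hat\sigma_\ell\ge a$, this proves 2).

For 3) we first show that
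\begin{align}\label{hall}
\sum_{\ell\in P_j}b_\ell\ge cu_j .
\end{align}
Let $S_\ell$ be lane $\ell$ without the leftover clients. Call the lane regular if $\rho(S_\ell)\le\min(x_\ell,1)/4$. In an irregular lane, the last client $i$ of $S_\ell$ has more than half of its load and the largest $\tilde\sigma_i$. Then $\tilde B(S_\ell)\le2\rho_id_i\le2/\delta\le Cb_\ell$. In a regular lane $x_{\ell+1}\ge3x_\ell/4$. If also $\ell<L$, then $r_{\ell+1}\ge3\rho(S_\ell)/8$, and so $\tilde B(S_\ell)\le3b_{\ell+1}$.

Let $m=\max P_j$, so that $x_{m+1}\le\gamma_j$. Take $S=\bigcup_{\ell<m}S_\ell$ if lane $m$ is regular, and $S=\bigcup_{\ell\le m}S_\ell$ otherwise. In both cases $\rho(\cL\setminus S)\le4\gamma_j/3$ and $1+\tilde B(S)\le C\sum_{\ell\le m}b_\ell$. Lemma~\ref{l:norm} now gives~\eqref{hall}.

Give lane $\ell$ the capacity $2b_\ell/c$, with $c$ as in~\eqref{hall}. Pour the amounts $u_1,\ldots,u_J$ in this order into the lanes, filling each lane before starting the next. Since $u_1+\cdots+u_j\le2u_j$, the amount $u_j$ falls entirely in $P_j$. Let $\alpha_{\ell j}$ be the fraction of it that falls in lane $\ell$. Finally, $\alpha_{\ell0}u_0=32r_\ell\le Cb_\ell$.
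\end{IEEEproof}

\emph{Clocks and indices.} Let $\beta=10^{-4}$. The policy maintains a continuous function $Y$, defined below, with $Y(0)=0$ and slope $\pm1$. Every client has the clock
\begin{align*}
V_i(t)=t-\beta e_iY(t).
\end{align*}
Each light client draws an independent phase $U_i$, uniform on $[0,1)$. The \emph{lateness} of its $m$-th packet at time $t$ is $V_i(t)-d_i(m-U_i)$, and the \emph{due time} of the packet is the time at which this is zero. The index of the client is the lateness of its next packet,
\begin{align}\label{index}
W_i(t)=V_i(t)-d_i\bigl(n_i(t)+1-U_i\bigr).
\end{align}
A lane that is given a channel serves its client of largest index, even if that index is negative. It thus attempts an undelivered packet of largest lateness.

\emph{Sharing the channels.} Let $X$ be a function on $[0,\infty)$ with $X(0)=0$. Its \emph{follower} with speed $\nu$ and integer period $h$ is the continuous function $F$ with $F(0)=0$ whose slope on $[mh,(m+1)h]$ is $+\nu$ if $X(mh)\ge F(mh)$, and $-\nu$ otherwise.

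For lane $\ell$, define the work due, its nominal value, and the work delivered by
\begin{align*}
A_\ell(t)&=\sum_{i\in\ell}\frac1{p_i}\left\lfloor\frac{V_i(t)}{d_i}+U_i\right\rfloor,\\
\bar A_\ell(t)&=\sum_{i\in\ell}\rho_iV_i(t),\qquad G_\ell(t)=\sum_{i\in\ell}\frac{n_i(t)}{p_i}.
\end{align*}
Let $H_\ell(t)$ be the number of its attempts completed by time $t$. Its planned service $\bar G_\ell$ is given by~\eqref{plan} below, and its \emph{noise} is
\begin{align*}
X_\ell=(A_\ell-\bar A_\ell)-(G_\ell-\bar G_\ell).
\end{align*}
A set of lanes used as a subscript denotes a sum over these lanes.

Let $\phi_\ell$ be the follower of $X_\ell$ with speed $\beta r_\ell$ and period~1. Let $\Phi_j$ be the follower of $X_{P_j}$ with speed $\beta\gamma_j$. Its period is 1 for $j<J$, and $h=\lceil\kappa/\gamma^2\rceil$ for $j=J$. Put
\begin{align}
Y&=\Phi_J/(\beta\gamma),\qquad F_{-1}=\sum_\ell\phi_\ell,\notag\\
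F_j&=\Phi_j+\sum_{\ell\notin P_j}\phi_\ell\qquad(0\le j\le J),\notag\\
\Pi_\ell&=\sum_{j=0}^J\alpha_{\ell j}(F_{j-1}-F_j),\notag\\
\bar G_\ell&=\bar A_\ell+\phi_\ell-\Pi_\ell.\label{plan}
\end{align}
These definitions are recursive in time. At an integer time $t$ all the functions are known on $[0,t]$, and this fixes the slopes of the followers on $[t,t+1]$. The signed backlog of lane $\ell$ is
\begin{align}\label{backlog}
Q_\ell:=A_\ell-G_\ell=(X_\ell-\phi_\ell)+\Pi_\ell .
\end{align}
Thus each lane hands its noise to a common pool. The pool is split by time scale into the pieces $F_{j-1}-F_j$, which are stored in lanes that have room for them. The slowest part, $F_J$, is absorbed by the clocks.

In slot $t$, let $\mu_\ell$ be the slope of $\bar G_\ell$. For a free client, let $\mu_i$ be the slope of $\rho_iV_i$.

\begin{lemma}\label{l:rates}
We have $|\mu_\ell-r_\ell|\le r_\ell/100$. All the $\mu_\ell$ and $\mu_i$ lie in $[0,1]$, and their sum is $K$. If the light clients are elastic, then $\sum_\ell\mu_\ell=\kappa$.
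\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{l:lanes}, $|F_{-1}'|\le\beta\kappa$ and $|F_j'|\le2\beta\gamma_j$ for $j\ge0$. Since $2\gamma_0\le\kappa$, the term $j=0$ of $\Pi_\ell$ has slope at most $2\beta r_\ell$ in absolute value. The other terms contribute at most $\sum_{j:\ell\in P_j}6\beta\gamma_j\le96\beta r_\ell$. Adding $\beta r_\ell$ each for $\bar A_\ell$ and $\phi_\ell$ gives the first claim, and hence $\mu_\ell\in[0,1]$. For a free client, $0\le\mu_i\le\rho_i(2-\rho_i)\le1$.

Finally, $\sum_\ell\Pi_\ell=F_{-1}-F_J$, so $\sum_\ell\bar G_\ell=\sum_{i\in\cL}\rho_iV_i+\beta\gamma Y$. The two sums now follow from~\eqref{elastic}.
\end{IEEEproof}

Lay half-open intervals of these lengths end to end on $[0,K)$, starting with lanes $1,\ldots,L$ in order. Draw a fresh $\omega_t$, uniform on $[0,1)$, and give a channel to each lane or free client whose interval meets $\omega_t+\mathbb Z$. Exactly $K$ of them are selected, each with its probability $\mu$. The number selected from $P_j$ differs from its conditional mean by less than one.

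\emph{The case $\kappa<1/16$.} Here all light clients form one lane, with $V_i(t)=t$ and the index~\eqref{index}. Call a slot \emph{busy} if some index is nonnegative. The lane is selected with probability $1/4$ in a busy slot, and never otherwise. Give it the interval $[0,\kappa)$, followed by intervals of lengths $\rho_i$ for the free clients. Draw $\omega_t$ uniformly from $[0,\kappa)$ if the lane is selected and from $[\kappa,1)$ if it is not, and assign the channels as before.

\section{The Buffer-Slack Condition is Sufficient}
We use two classical inequalities.
\begin{enumerate}
\item[(I)] If a martingale $M$ starts at zero, has steps bounded by $b$, and has conditional variances summing to at most $s^2$, then $\|\max_m|M_m|\|_q\le C_q(s+b)$ for every $q\ge2$~\cite{Burkholder}.
\item[(II)] A sum of $m$ independent integer-valued variables, none of which has an atom larger than $1-\delta$, has no atom larger than $C/\sqrt{m}$~\cite{Rogozin}.
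\end{enumerate}

Assume for now that $\kappa\ge1/16$. Fix a light client $k$ and its $n$-th packet, and let $t_*$ be the due time of this packet. We condition on $U_k$, so that $v=V_k(t_*)=d_k(n-U_k)$ is a constant. All bounds are uniform in $U_k$. For a function $Z$ put
\begin{align*}
\Omega_\nu(Z)=\sup_{t\ge0}\bigl\{|Z(t)-Z(t_*)|-\nu|t-t_*|\bigr\}.
\end{align*}
Note that $\Omega_{2\nu}(Z-Z')\le\Omega_\nu(Z)+\Omega_\nu(Z')$. The next two lemmas hold on every sample path.

\begin{lemma}\label{l:follow}
If $F$ is the follower of $X$ with speed $\nu$ and period $h$, then $|X(t_*)-F(t_*)|\le\Omega_\nu(X)+2\nu h$. Also $|F(t)|\le\sup_{s\le t}|X(s)|+\nu h$ for all $t$.
\end{lemma}
\begin{IEEEproof}
Let $s\le t_*$ be the last multiple of $h$ with $X(s)\le F(s)$. The slope of $F$ is $+\nu$ from $s+h$ to $t_*$, so $F(t_*)-F(s)\ge\nu(t_*-s)-2\nu h$. Hence $X(t_*)-F(t_*)\le\Omega_\nu(X)+2\nu h$. The other sign is symmetric. The second claim follows by induction over periods, since $F$ rises only when it starts at or below $X$, and falls only when it starts above $X$.
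\end{IEEEproof}

With $\nu=\beta r_\ell/2$, define
\begin{align*}
\cE_\ell={}&1+|Q_\ell(t_*)|+\Omega_\nu(A_\ell-\bar A_\ell)\\
&+\Omega_\nu(G_\ell-\bar G_\ell)+\Omega_\nu(H_\ell-\bar G_\ell).
\end{align*}
Let $\Sigma_\ell$ be the sum of $\xi_{i,m}$ over the packets of lane $\ell$ that are due by $t_*$.

\begin{lemma}\label{l:path}
In every lane $\ell$:
\begin{enumerate}
\item No packet due at or after $t_*$ is attempted before time $t_*-7\cE_\ell/r_\ell$.
\item Every packet due by $t_*$ is delivered by time $t_*+C\cE_\ell/r_\ell$.
\item $|\Sigma_\ell-H_\ell(t_*)|\le C\cE_\ell$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We drop the subscript $\ell$. By Lemma~\ref{l:rates}, each $Z\in\{A,G,H\}$ satisfies, for $t\ge0$,
\begin{align}\label{linear}
|Z(t)-Z(t_*)-r(t-t_*)|\le\cE+\frac r{50}|t-t_*| .
\end{align}
At time $s$, a packet with due time $t$ has lateness $s-t$ multiplied by a factor in $[1-\beta,1+\beta]$.

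Suppose that a packet due at or after $t_*$ is attempted in slot $t_*-x$, with $x>0$. Its lateness is at most $-(1-\beta)x$. Every packet due by $t_*-x/2$ has a larger lateness, and so has already been delivered. Thus $G(t_*-x)\ge A(t_*-x/2)$. By~\eqref{linear}, $0.47rx\le|Q(t_*)|+2\cE\le3\cE$, which proves 1).

Next suppose that a packet due by $t_*$ is undelivered at time $t_*+x$. A packet attempted in a slot $s\in[t_*,t_*+x]$ then has lateness at least $(1-\beta)(s-t_*)$, so it is due by $t_*+x/2$. By 1), any packet that is due later than this and is delivered by $t_*+x$ must have succeeded in a slot in $[t_*-7\cE/r,t_*)$. By~\eqref{linear}, such packets contribute at most $C\cE$ to $G$. Hence $G(t_*+x)\le A(t_*+x/2)+C\cE$, and~\eqref{linear} gives $0.47rx\le C\cE$. This proves 2).

By 1) and 2), $\Sigma$ lies between $H((t_*-C\cE/r)^+)$ and $H(t_*+C\cE/r)$. Now 3) follows from~\eqref{linear}.
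\end{IEEEproof}

We next bound the noise. We need two kinds of triples $(P,r,\nu)$:
\begin{align}\label{triples}
\bigl(\{\ell\},\,r_\ell,\,\beta r_\ell/2\bigr)\quad\text{and}\quad\bigl(P_j,\,\kappa,\,\beta\gamma_j/2\bigr).
\end{align}
In each, $P$ has load at most $r$, and $\nu\le\min(1,r)$. For $z=(t,y)\in\mathbb R^2$ write $V_i(z)=t-\beta e_iy$. Summing over the clients in the lanes of $P$, define
\begin{align*}
\psi(z)&=\sum_{i}\frac1{p_i}\left(\left\lfloor\frac{V_i(z)}{d_i}+U_i\right\rfloor-\frac{V_i(z)}{d_i}\right),\\
f(z)&=\sup_{z'}\bigl\{|\psi(z')-\psi(z)|-\nu|z'-z|_\infty\bigr\}.
\end{align*}
For fixed $z$ these depend only on the phases. Put $z_*=(t_*,Y(t_*))$. Since $A_P(t)-\bar A_P(t)=\psi(t,Y(t))$ and $Y$ has slope $\pm1$,
\begin{align}\label{fbound}
\Omega_\nu(A_P-\bar A_P)\le f(z_*).
\end{align}

\begin{lemma}\label{l:noise}
For each triple in~\eqref{triples} and each nonrandom $z$, the $L^4$ norms of $\Omega_\nu(G_P-\bar G_P)$, $\Omega_\nu(H_P-\bar G_P)$ and $f(z)$ are at most $Cr/\nu$.
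\end{lemma}
\begin{IEEEproof}
Each quantity has the form $\sup_{\tau\ge0}\{O(\tau)-\nu\tau\}$, where $O(\tau)$ is the largest change of the function within distance $\tau$ of the base point. It suffices to show that
\begin{align}\label{osc}
\|O(\tau)\|_{10}\le C\sqrt{r\tau}\quad\text{for }\tau\ge\tau_0:=r/\nu^2 .
\end{align}
Indeed, let $O_m=O(2^m\tau_0)$. The supremum is at most the largest of $O_0$ and the variables $O_m\mathbf 1\{O_m>2^{m-1}r/\nu\}$, $m\ge1$. By~\eqref{osc}, the fourth moment of the $m$-th of these is at most $\E O_m^{10}/(2^{m-1}r/\nu)^6\le C2^{-m}(r/\nu)^4$, and we sum over $m$. Note that $\tau_0\ge\max(r,1/r)$.

\emph{Service noise.} At integer times, $G_P-\bar G_P$ and $H_P-\bar G_P$ are martingales. Inside a slot they move by at most $2r$. For a single lane, each step is bounded by $C$ and has conditional variance at most $Cr$. For $P_j$, reveal in each slot first $\omega_t$ and then the outcomes one at a time. This gives at most $C\kappa$ steps per slot, each bounded by $C$.

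Let $s$ be the first integer time with $V_k(s)\ge v-3\tau$. It is a stopping time, and $[s,s+5\tau]$ contains every $t\ge0$ with $|t-t_*|\le\tau$. Applying (I) from time $s$ gives $\|O(\tau)\|_{10}\le C(\sqrt{r\tau}+1+r)$, which implies~\eqref{osc}.

\emph{Phase noise.} The term of client $k$ in $\psi$ is bounded by $1/\delta$ and may be dropped. Take two fixed points at distance at most $w$, where $w\ge1/r$. The increment of $\psi$ between them is a sum of independent centered terms, bounded by $C$, with variances at most $Cw/d_i$. By (I), its $L^{10}$ norm is at most $C\sqrt{rw}$.

On the square of radius $\tau$ around $z$, consider the nested grids of mesh $2^{-m}\tau$, down to a mesh in $[1/r,2/r)$. Link each point of a grid to a nearest point of the preceding grid, and link the coarsest grid to $z$. Level $m$ has at most $C4^m$ links. The largest increment over them therefore has $L^{10}$ norm at most $C4^{m/10}2^{-m/2}\sqrt{r\tau}$. These bounds sum to $C\sqrt{r\tau}$.

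On a cell of the finest grid, the sum of the floor terms in $\psi$ is monotone in each coordinate, and the linear part varies by at most $C$. So $\psi$ stays within $C$ of the range of its corner values. This proves~\eqref{osc}.
\end{IEEEproof}

The point $z_*$ is random, and the feedback might steer it to places where $f$ is large. The next lemma limits this effect. The reason is that the accumulated channel noise spreads $z_*$ over many points, whatever the phases are. Put
\begin{align*}
\Xi=\sum_\ell\bigl(\Sigma_\ell-H_\ell(t_*)\bigr),\qquad\Lambda=1+|\Xi|/u .
\end{align*}

\begin{lemma}\label{l:transfer}
There is an $n_0$, which may depend on all the parameters, such that for $n\ge n_0$ and each triple in~\eqref{triples},
\begin{align*}
\|f(z_*)\|_2\le C\,\frac r\nu\,\|\Lambda\|_2^{1/2}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
If the free clients are elastic, then $t_*=v$ and $f$ does not depend on $y$, so Lemma~\ref{l:noise} applies directly. Suppose that the light clients are elastic. Take $n_0$ so large that $\sqrt{\kappa v}\ge\max(u,8N/\delta)$.

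The slope of $Y$ changes only at multiples of $h$. So at every time $t$, one of $Y(t)\pm t$ lies in $2h\mathbb Z$. Hence $z_*$ belongs to the nonrandom set
\begin{align*}
\mathcal Z=\{(t,y):\ &t=v+\beta e_ky,\ |y|\le t,\\
& y-t\in2h\mathbb Z\ \text{ or }\ y+t\in2h\mathbb Z\}.
\end{align*}
Its $y$-coordinates lie in two arithmetic progressions with gaps at least $h$. On $\mathcal Z$, both $t$ and all the $V_i(z)$ lie in $[v/2,2v]$.

By Lemma~\ref{l:rates}, the lanes occupy exactly $[0,\kappa)$ in every slot. So $H(t)=\sum_\ell H_\ell(t)$ is a function of the $\omega_s$ alone. It is a sum of $\lfloor t\rfloor$ independent terms with mean $\kappa$ and variance at most one. For $z=(t,y)\in\mathcal Z$ let
\begin{align*}
\Xi(z)=\sum_{i\in\cL}\ \sum_{1\le m\le V_i(z)/d_i+U_i}\xi_{i,m}-H(t),
\end{align*}
so that $\Xi=\Xi(z_*)$. Given the vector $\bm U$ of phases, $\Xi(z)$ is a sum of independent integer-valued terms, at least $c\kappa v$ of which are geometric. Its variance is at most $C\kappa v$. By~\eqref{elastic}, its mean is within $CN\le C\sqrt{\kappa v}$ of $-\beta\gamma y$.

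Split $\Xi(z)$ into two independent parts, each with at least a third of the geometric terms. If $\Xi(z)$ deviates from its mean by $x$, then one part deviates from its own mean by at least $|x|/2$. Apply Chebyshev's inequality to that part and (II) to the other. For every integer $q$, this gives
\begin{align*}
\Prob(\Xi(z)=q\mid\bm U)\le\frac C{\sqrt{\kappa v}}\left(1+\frac{(q+\beta\gamma y)^2}{\kappa v}\right)^{-1}.
\end{align*}
The right side is nonrandom. Since $\gamma h\ge u$ and $\sqrt{\kappa v}\ge u$, its sum over $z\in\mathcal Z$ is at most $C/u$. As $f(z)$ is a function of $\bm U$, Lemma~\ref{l:noise} yields
\begin{align*}
\E\bigl[f(z_*)^4\mathbf 1\{\Xi=q\}\bigr]&\le\sum_{z\in\mathcal Z}\E\bigl[f(z)^4\,\Prob(\Xi(z)=q\mid\bm U)\bigr]\\
&\le\frac Cu\left(\frac r\nu\right)^4 .
\end{align*}
Multiply by $(1+|q|/u)^{-2}$ and sum over $q$. Since $u\ge1$, we obtain $\E[f(z_*)^4\Lambda^{-2}]\le C(r/\nu)^4$. By Cauchy--Schwarz, $\E f(z_*)^2\le C(r/\nu)^2\|\Lambda\|_2$.
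\end{IEEEproof}

\begin{theorem}\label{t:suff}
Assume~\eqref{delta}. Let $\bm d$ be feasible, and let $(\bm d,\bm\sigma)$ satisfy the buffer-slack condition with constant $a$. Then the lateness index policy achieves $(\bm d,C\bm\sigma)$, where $C$ depends only on $\delta$ and $a$. If $\epsilon=0$, it serves exactly $K$ clients in every slot.
\end{theorem}
\begin{IEEEproof}
The last claim holds because there are no fictitious clients when $\epsilon=0$. Suppose first that $\kappa\ge1/16$.

\emph{i) Variances of light clients.} Let $n\ge n_0$ and $\lambda=\|\Lambda\|_2^{1/2}\ge1$. Combine Lemmas~\ref{l:follow}, \ref{l:noise} and~\ref{l:transfer} with~\eqref{fbound} and the bound $\gamma h\le2u$. With all functions evaluated at $t_*$,
\begin{align*}
\|X_\ell-\phi_\ell\|_2\le C\lambda,\qquad\|X_{P_j}-\Phi_j\|_2\le C\lambda u_j .
\end{align*}
We also have the identity
\begin{align*}
F_{-1}-F_j=\sum_{\ell\in P_j}(\phi_\ell-X_\ell)+(X_{P_j}-\Phi_j).
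\end{align*}
Since $|P_j|\le Cu_j$, it follows that $\|F_{j-1}-F_j\|_2\le C\lambda u_j$ for $0\le j\le J$. By~\eqref{backlog} and the same lemmas,
\begin{align}\label{Ebound}
\|\cE_\ell\|_2\le C\lambda\Bigl(1+\sum_j\alpha_{\ell j}u_j\Bigr).
\end{align}
Repeating this argument with the trivial bound $f\le2N/\delta$ in place of Lemma~\ref{l:transfer} shows that $\|\cE_\ell\|_2<\infty$ for every $n$. By part 3) of Lemma~\ref{l:path}, $\lambda$ is finite.

Sum~\eqref{Ebound} over the lanes and use the same part of Lemma~\ref{l:path}. This gives $\|\Xi\|_2\le C\lambda(L+2u)\le C\lambda u$. Thus $\lambda^2\le1+C\lambda$, and so $\lambda\le C$.

Now~\eqref{Ebound} and Lemma~\ref{l:lanes} give $\|\cE_\ell\|_2\le Cb_\ell$. Applying Lemma~\ref{l:path} to the lane $\ell$ of client $k$, we get
\begin{align}\label{displace}
\|t_{k,n}-t_*\|_2\le Cb_\ell/r_\ell=C\hat\sigma_\ell\le C\sigma_k
\end{align}
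for $n\ge n_0$. For smaller $n$ the left side is finite, uniformly in $U_k$. The gap between consecutive due times of client $k$ is within $2\beta e_kd_k\le\sigma_k$ of $d_k$. Hence $\var(D_k)\le C\sigma_k^2$.

\emph{ii) Means of light clients.} The phase noise is bounded, so the strong law for martingales gives $X_{P_J}(t)=o(t)$ almost surely. By Lemma~\ref{l:follow}, $Y(t)=o(t)$, and so $V_i(t)/t\to1$ for every $i$. The $n$-th due time of client $k$ is therefore $nd_k+o(n)$. By~\eqref{displace} and the Borel--Cantelli lemma, so is $t_{k,n}$.

\emph{iii) Heavy clients.} At integer times, $n_i(t)/p_i-\rho_iV_i(t)$ is a martingale with bounded steps, so the mean is $d_i$. In every slot the client has a delivery with conditional probability at least $\delta/4$. Hence $\var(D_i)\le C\le C\sigma_i^2$.

\emph{iv) The case $\kappa<1/16$.} Let $\bar G$ have slope $1/4$ in busy slots and slope zero otherwise. Here $t_*=v$ is nonrandom, and $\psi$ does not depend on $y$. The proof of Lemma~\ref{l:noise}, with $r=1$ and $\nu=1/32$, shows that $\Omega=\Omega_\nu(A-\bar A)+\Omega_\nu(G-\bar G)$ has $\|\Omega\|_2\le C$.

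Suppose that the packet is undelivered at an integer time $t\ge t_*$. Let $s<t_*$ be the last slot before $t_*$ that is not busy; slot 0 is such a slot. No packet is attempted before it is due, so $G(s)=A(s)$ and $G(t)\le A(t)$. Slots $s+1,\ldots,t-1$ are busy, and therefore
\begin{align*}
\frac{t-s-1}4\le(\kappa+2\nu)(t-s)+2\Omega .
\end{align*}
Thus $t-s\le2+16\Omega$, and $\|t_{k,n}-t_*\|_2\le C$. This gives the required means and variances for the light clients.

In particular, the lane is selected in a long-run fraction $\kappa$ of the slots. So the empirical distribution of the $\omega_t$ tends to the uniform one, and heavy client $i$ is served in a fraction $\rho_i$ of the slots. In each slot it is served with conditional probability at least $\frac34(\frac12-\frac1{16})>\frac14$, so its variance is at most $C$.
\end{IEEEproof}

\section{Bounds on Achievable Variances}
We now prove the converse. If inter-delivery times are regular, the number of deliveries in the near future can be predicted. The channel outcomes cannot be predicted, and so the number of attempts has to vary.

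Fix a policy that achieves $(\bm d,\bm\sigma)$ and an integer $\tau\ge1$. Let $t$ be uniform on the real interval $[0,T]$, independently of the system, and let $\Delta_i=n_i(t+\tau)-n_i(t)$. In this section the constants depend only on $\delta$.

\begin{lemma}\label{l:predict}
There is a $\hat\Delta_i$, determined by $t$ and the deliveries up to time $t$, such that
\begin{align*}
\limsup_{T\to\infty}\E|\Delta_i-\hat\Delta_i|\le\frac{2\sigma_i}{d_i}\left(3+\frac\tau{d_i}\right).
\end{align*}
\end{lemma}
\begin{IEEEproof}
We drop the subscript $i$. If $\sigma>d$, take $\hat\Delta=0$ and use $\E\Delta\to\tau/d$. Otherwise let
\begin{align*}
\pi(t,x)&=n(t)+\lfloor(x-t_{n(t)})/d\rfloor,\\
\hat\Delta&=\min\{\tau,\ \pi(t,t+\tau)-n(t)\}.
\end{align*}
Both $\Delta$ and $\hat\Delta$ lie in $[0,\tau]$. The function $\pi(\cdot,x)$ changes only at deliveries, and $\pi(x,x)=n(x)+\lfloor s(x)/d\rfloor$. So, with $x=t+\tau$, the error $|\Delta-\hat\Delta|$ is at most
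\begin{align*}
\left\lfloor\frac{s(x)}d\right\rfloor+\!\!\sum_{m:\,x-\tau<t_m\le x}\left|\left\lfloor\frac{x-t_m+d}d\right\rfloor-\left\lfloor\frac{x-t_{m-1}}d\right\rfloor\right| .
\end{align*}

Let $\zeta_m=|D_m-d|$, and integrate over $x$. The first term contributes at most $\zeta_m+\zeta_m^2/d$ on $[t_{m-1},t_m)$. The $m$-th summand has period $d$ in $x$, with integral $\zeta_m$ over a period. It is present on an interval of length $\tau$, so it contributes at most $\zeta_m(1+\tau/d)$.

With probability tending to one, only indices $m\le2T/d$ occur. On the remaining event the error is at most $\tau$. By Cauchy--Schwarz, the upper limit of $\E|\Delta-\hat\Delta|$ is at most $\frac2d\bigl(\sigma(2+\tau/d)+\sigma^2/d\bigr)$, and $\sigma\le d$.
\end{IEEEproof}

\begin{theorem}\label{t:nec}
Assume~\eqref{delta}. Every achievable pair $(\bm d,\bm\sigma)$ satisfies the buffer-slack condition with a constant $a=a(\delta)>0$.
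\end{theorem}
\begin{IEEEproof}
Lemma~\ref{l:floor} gives $\sigma_i\ge\sqrt\delta$. Fix a nonempty $S$, and write $\rho,B,\Gamma$ for $\rho(S),B(S),\Gamma(S)$. Then $\Gamma>0$ and $1+B\ge\sqrt\delta\max(1,\rho)$. Let $c_1\le1/8$ be a constant to be chosen. If $\Gamma\ge c_1\min(1,\rho)$, then~\eqref{BS} follows at once. So assume that $\Gamma<c_1\min(1,\rho)$.

Let $H$ be the number of attempts for $S$ in the $\tau$ slots that end in $(t,t+\tau]$. Put $M=\sum_{i\in S}\Delta_i/p_i-H$. Given $t$ and the deliveries up to time $t$, $M$ has mean zero.

In the long run, the number of idle channels in a slot has mean $\epsilon$, so its mean absolute deviation from $\epsilon$ is at most $2\epsilon$. The indicator that client $i$ is served has mean absolute deviation $2\rho_i(1-\rho_i)$ from $\rho_i$. Every channel is idle, used by $S$, or used by a client outside $S$. Therefore
\begin{align}\label{Hdev}
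\limsup_{T\to\infty}\E|H-\rho\tau|\le2\tau\Bigl(\epsilon+\sum_{i\notin S}\rho_i(1-\rho_i)\Bigr).
\end{align}
Let $\hat M=\sum_{i\in S}\hat\Delta_i/p_i-\rho\tau$. Lemma~\ref{l:predict} and~\eqref{Hdev} give $\limsup\E|M-\hat M|\le6B+2\Gamma\tau$. By conditional Jensen, $\E|\hat M|\le\E|M-\hat M|$. Hence
\begin{align}\label{Mupper}
\limsup_{T\to\infty}\E|M|\le12B+4\Gamma\tau .
\end{align}

For a lower bound, suppose that $\rho\tau\ge1$. Reveal the attempts for $S$ one at a time. Then $M$ is the final value of a martingale whose steps are bounded by $1/\delta$ and have conditional variance $(1-p_i)/p_i\ge\delta$. Let $M'$ be its value when stopped after $\lceil\rho\tau\rceil$ attempts. By~\eqref{Hdev} and $\Gamma\le\rho/8$, for large $T$,
\begin{align*}
\E M'^2\ge\delta\,\E\min(H,\rho\tau)\ge\delta\rho\tau/2 .
\end{align*}
By (I), $\E M'^4\le C(\rho\tau)^2$. Optional stopping and H\"older's inequality give
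\begin{align*}
\E|M|\ge\E|M'|\ge\frac{(\E M'^2)^{3/2}}{(\E M'^4)^{1/2}}\ge c\sqrt{\rho\tau}.
\end{align*}
Together with~\eqref{Mupper}, this shows that $B+\Gamma\tau\ge c_2\sqrt{\rho\tau}$ for every integer $\tau\ge1/\rho$, where $c_2$ does not depend on $c_1$.

Take $\tau=\lfloor c_2^2\rho/(4\Gamma^2)\rfloor$. Since $\rho/\Gamma^2\ge c_1^{-2}\max(\rho,1/\rho)$, a small enough $c_1$ ensures that $\tau\ge\max(1,1/\rho)$. Then $\Gamma\tau\le c_2\sqrt{\rho\tau}/2$, and so $B\ge c_2\sqrt{\rho\tau}/2\ge c\rho/\Gamma$.
\end{IEEEproof}

\section{Order-Optimality of the Lateness Index Policy}
Our main result combines the last two sections.

\begin{theorem}\label{t:main}
For every $\delta>0$ there is a constant $C(\delta)$ with the following property. Let $N$ and $K$ be arbitrary, and let all $p_i\in[\delta,1-\delta]$. If some policy achieves $(\bm d,\bm\sigma)$, then under the lateness index policy for $(\bm d,\bm\sigma)$ every client $i$ has mean inter-delivery time exactly $d_i$, and
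\begin{align*}
\var(D_i)\le C(\delta)\,\sigma_i^2 .
\end{align*}
\end{theorem}
\begin{IEEEproof}
The vector $\bm d$ is feasible. Apply Theorem~\ref{t:suff} with the constant $a(\delta)$ of Theorem~\ref{t:nec}.
\end{IEEEproof}

Two special cases follow. The first concerns the variance term of~\eqref{reward} when the throughputs are prescribed.

\begin{corollary}
Assume~\eqref{delta}, and fix a feasible $\bm d$ and weights $R_i>0$. Let $\bm\sigma$ minimize $\sum_iR_i\sigma_i^2$ subject to the buffer-slack condition with constant $a(\delta)$. This is a convex program. Among the policies with means $\bm d$, the lateness index policy for $(\bm d,\bm\sigma)$ minimizes $\sum_iR_i\var(D_i)$ to within a factor $C(\delta)$.
\end{corollary}
\begin{IEEEproof}
The choice $\bm\sigma=\bm d$ satisfies the constraints. They are convex because $B(S)$ and $\Gamma(S)$ are affine in $\bm\sigma$ and $\sqrt{xy}$ is concave. By Theorem~\ref{t:nec}, the minimum is a lower bound for every policy. By Theorem~\ref{t:suff}, it is attained up to a constant factor.
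\end{IEEEproof}

\begin{corollary}\label{c:minmax}
Assume~\eqref{delta}, and let $\bm d$ be feasible with all $\rho_i\le1/2$. The infimum of $\max_i\var(D_i)$ over the policies with means $\bm d$ is, up to factors depending only on $\delta$,
\begin{align}\label{minmax}
1+\frac1{\epsilon^2+\sum_i\rho_i^2}.
\end{align}
\end{corollary}
\begin{IEEEproof}
Let $q=\sum_i\rho_i^2$, and recall that $\delta\rho_i\le1/d_i\le\rho_i$. Suppose that all variances are at most $\sigma^2$. Then $\sigma\ge a(\delta)$, which gives the lower bound if $\epsilon\ge1/2$. Otherwise the total load $\rho$ is at least $1/2$, and $1+\rho\sigma\le C\rho\sigma$. Inequality~\eqref{BS} for the set of all clients gives $\sigma\epsilon+\sigma^2q\ge c$. Hence $\sigma^2(\epsilon^2+q)\ge c$.

Conversely, let $\sigma^2$ equal~\eqref{minmax}, and take $\sigma_i=\sigma$ for all $i$. For every $S$,
\begin{align*}
\sigma\Gamma(S)&\ge\sigma\epsilon+c\sum_i\min(\sigma\rho_i,\sigma^2\rho_i^2)\\
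&\ge c\min\{1,\sigma^2(\epsilon^2+q)\}=c .
\end{align*}
Since $B(S)=\sigma\rho(S)$, the buffer-slack condition holds, and Theorem~\ref{t:suff} applies.
\end{IEEEproof}

Under the assumptions of Corollary~\ref{c:minmax}, leaving a fixed fraction of a single channel unused allows every variance to be bounded, however many clients there are and however long their periods. At full load, $N\ge2K$ clients with equal loads have a best worst-client variance of order $1+N/K^2$. This stays bounded exactly when $K$ is at least of order $\sqrt N$.

\section{Concluding Remarks}
We have studied the trade-off between throughput and regularity with the variance itself as the measure of regularity. The weighted reward of~\cite{SGK} has an explicit supremum. For delivery probabilities in $[\delta,1-\delta]$, the buffer-slack condition describes the whole mean-variance region up to a constant factor in the variances, and the lateness index policy attains it to that accuracy with exact throughputs.

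The constant is large, and we have not tried to optimize it. Our characterization is not uniform as the delivery probabilities approach 0 or 1. We also do not know whether an index that depends only on the time since the last delivery can give the same guarantee.

\begin{thebibliography}{99}
\bibitem{SGK} R.~Singh, X.~Guo, and P.~R. Kumar, ``Index policies for optimal mean-variance trade-off of inter-delivery times in real-time sensor networks,'' in \emph{Proc. IEEE INFOCOM}, 2015. arXiv:1501.06446.
\bibitem{Whittle} P.~Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, 1988.
\bibitem{LEL} R.~Li, A.~Eryilmaz, and B.~Li, ``Throughput-optimal wireless scheduling with regulated inter-service times,'' in \emph{Proc. IEEE INFOCOM}, 2013.
\bibitem{LLE} B.~Li, R.~Li, and A.~Eryilmaz, ``Throughput-optimal scheduling design with regular service guarantees in wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, 2015. arXiv:1405.0625.
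\bibitem{Kadota} I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, 2018. arXiv:1801.01803.
\bibitem{KSM} I.~Kadota, A.~Sinha, and E.~Modiano, ``Optimizing age of information in wireless networks with throughput constraints,'' in \emph{Proc. IEEE INFOCOM}, 2018.
\bibitem{Maatouk} A.~Maatouk, S.~Kriouile, M.~Assaad, and A.~Ephremides, ``On the optimality of the Whittle's index policy for minimizing the age of information,'' arXiv:2001.03096, 2020.
\bibitem{Kriouile} S.~Kriouile, M.~Assaad, and A.~Maatouk, ``On the global optimality of Whittle's index policy for minimizing the age of information,'' arXiv:2102.02528, 2021.
\bibitem{NinoMora} J.~Ni\~no-Mora, ``Age of information cost minimization with no buffers, random arrivals and unreliable channels: A PCL-indexability analysis,'' arXiv:2601.13130, 2026.
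\bibitem{Guo} D.~Guo, K.~Nakhleh, I-H. Hou, S.~Kompella, and C.~Kam, ``AoI, timely-throughput, and beyond: A theory of second-order wireless network optimization,'' arXiv:2407.15983, 2024.
\bibitem{WangHou} L.~Wang and I-H. Hou, ``TSDM: A scheduling policy for joint throughput-AoI optimization in multichannel wireless networks,'' arXiv:2608.05348, 2026.
\bibitem{HBK} I-H. Hou, V.~Borkar, and P.~R. Kumar, ``A theory of QoS for wireless,'' in \emph{Proc. IEEE INFOCOM}, 2009.
\bibitem{Zhang} L.~Zhang, ``Virtual clock: A new traffic control algorithm for packet switching networks,'' in \emph{Proc. ACM SIGCOMM}, 1990.
\bibitem{Madow} W.~G. Madow, ``On the theory of systematic sampling, II,'' \emph{Ann. Math. Statist.}, vol.~20, 1949.
\bibitem{BK} Yu.~A. Brudnyi and N.~Ya. Krugljak, \emph{Interpolation Functors and Interpolation Spaces}, vol.~I. North-Holland, 1991.
\bibitem{CM} E.~G. Coffman and I.~Mitrani, ``A characterization of waiting time performance realizable by single-server queues,'' \emph{Oper. Res.}, vol.~28, 1980.
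\bibitem{Kingman} J.~F.~C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol.~49, 1962.
\bibitem{Burkholder} D.~L. Burkholder, ``Distribution function inequalities for martingales,'' \emph{Ann. Probab.}, vol.~1, 1973.
\bibitem{Rogozin} B.~A. Rogozin, ``An estimate for concentration functions,'' \emph{Theory Probab. Appl.}, vol.~6, 1961.
\end{thebibliography}
\end{document}
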